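# Thresholding Graph Bandits: A Tight Lower Bound for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a similarity graph can help in the thresholding bandit problem. LeJeune, Dasarathy and Baraniuk posed this problem, proposed the algorithm GrAPL, and gave a lower bound for disjoint cliques. We prove a lower bound on the minimax sampling budget for every weighted graph, and we match it with a polynomial-time algorithm. The two bounds differ only by universal constants in the budget and the tolerance, with no logarithmic loss. The answer is an explicit formula in leave-one-out effective resistances. It replaces the usual union-bound factor, arm by arm, with the logarithm of a resistance. We show that non-adaptive sampling cannot in general achieve this, and we evaluate the formula on cliques, paths and sparse graphs.

## 1 INTRODUCTION

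Pollution surveys, opinion polls and screening experiments all ask which of many unknown quantities exceed a given level. When measurements are noisy and can be chosen sequentially, this is the *thresholding bandit* problem (Locatelli et al., 2016). With $N$ unrelated arms and tolerance $\varepsilon$, it takes order $N\log N/\varepsilon^2$ samples, and uniform sampling is minimax optimal (Cheshire et al., 2020).

LeJeune et al. (2020) proposed to reduce this cost by assuming that the means are smooth on a known graph. They measured progress by the *critical iteration*, the budget at which the error bound starts to decay, and bounded it through a spectral effective dimension. Their lower bound covers only disjoint cliques. This leaves open what the critical iteration of a given graph is.

In this paper, we answer that question in the minimax sense. The answer involves two graph parameters, a count $m$ of arms that can be moved separately and a sum $\Gamma$ of log-resistances (Section 2). For noise level $R$ and error probability $\delta$, the optimal budget is
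$$
m+\frac{R^2}{\varepsilon^2}\Big(\Gamma+m\log\frac1\delta\Big),
$$
up to universal constants in the budget and in $\varepsilon$. We give an algorithm that attains this budget and prove that none does better (Section 3). The term $\Gamma$ ranges from $0$ to $m\log m$, so neither a union bound nor a two-point lower bound can identify it. Section 4 works out examples and determines the largest possible benefit of adaptivity.

## 2 THE MINIMAX BUDGET

### 2.1 Thresholding Graph Bandits

The arms are the vertices $V=[N]$ of a graph with nonnegative edge weights and Laplacian $L$. Fix $\lambda\ge0$ and put $L_\lambda=L+\lambda I$. A pull of arm $i$ returns an independent $R$-sub-Gaussian sample with mean $\mu_i$, where $R>0$. We measure means from the threshold, so that the threshold is $0$, and assume
$$
\|\mu\|_{L_\lambda}^2=\mu^\top L_\lambda\mu\le S^2 .
$$
The learner knows the graph and the parameters. It *succeeds* if its output contains every arm with $\mu_i\ge\varepsilon$ and no arm with $\mu_i<-\varepsilon$. It is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ on every such instance. Throughout, $0<\delta\le1/8$.

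Let $T^*(\varepsilon,\delta)$ be the least $T$ for which some $\delta$-correct algorithm, possibly randomized, always makes at most $T$ pulls. Define $T^*_{\rm na}(\varepsilon,\delta)$ in the same way for algorithms whose pulls do not depend on the observations.

The closest earlier results are the following.

- Cheshire et al. (2020) find the minimax rate without a graph.
- Mason et al. (2022) treat level sets for general kernels. Their gap-dependent upper bound carries a factor $\log(N/\delta)$ and a logarithm of the inverse gap. Their lower bound is for unconstrained linear models.
- For best-arm identification under Laplacian smoothness, Kocák and Garivier (2020) obtain optimality as $\delta\to0$, and Thaker et al. (2022) give bounds in terms of pairwise resistances.
- For sparse signals without a graph, adaptive sampling replaces the logarithm of the dimension by that of the sparsity (Malloy and Nowak, 2014; Castro, 2014). This is the model for the phenomenon studied here. On a graph, however, there is no known background value to test against, and deviations need not be sparse.

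### 2.2 Free Sets

A *network* is a symmetric matrix $Q$ whose quadratic form, or *energy*, is
$$
\mathcal E(f)=\sum_{u<v}c_{uv}(f_u-f_v)^2+\sum_v g_vf_v^2,\qquad c_{uv},g_v\ge0 .
$$
The matrix $L_\lambda$ is one. The random walk of a network jumps from $u$ to $v$ at rate $c_{uv}$ and is killed at rate $g_u$. The *harmonic extension* $(P_Bf)(x)$ is the expected value of $f$ at the first point of $B$ visited by the walk from $x$, counted as $0$ if there is none. For $v\notin B$, the *effective conductance* is
$$
C(v,B)=\min\{\mathcal E(f): f_v=1,\ f|_B=0\}.
$$
It is nondecreasing in $B$. We use two standard facts (Lyons and Peres, 2016, Ch. 2; Dörfler and Bullo, 2013).

**(F1)** The matrix $P_B$ is nonnegative with row sums at most $1$. The function $P_Bf$ equals $f$ on $B$, and $QP_Bf$ vanishes off $B$. Consequently $\mathcal E(f)=\mathcal E(P_Bf)+\mathcal E(f-P_Bf)$.

**(F2)** The form $y\mapsto\mathcal E(P_Ay)$ on $\mathbb R^A$ defines a network, the *reduced network* on $A$. It has the same effective conductances within $A$, and its diagonal entries are $C(v,A\setminus v)$.

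**Definition 2.1.** For $v\in A\subseteq V$, with conductances taken in $L_\lambda$, let
$$
r_v^\varepsilon(A)=\frac{S^2}{\varepsilon^2\,C(v,A\setminus v)}\in(0,\infty].
$$
The set $A$ is **$\varepsilon$-free** if $r^\varepsilon_v(A)\ge1$ for all $v\in A$. With maxima over $\varepsilon$-free sets, define
$$
m(\varepsilon)=\max_A|A|,\qquad \Gamma(\varepsilon)=\max_A\sum_{v\in A}\log\min\{|A|,r_v^\varepsilon(A)\},
$$
$$
\Phi(\varepsilon,\delta)=m(\varepsilon)+\frac{R^2}{\varepsilon^2}\Big(\Gamma(\varepsilon)+m(\varepsilon)\log\frac1\delta\Big).
$$

Moving arm $v$ by $\varepsilon$ while holding the rest of $A$ fixed uses a fraction $1/r_v^\varepsilon(A)$ of the allowed energy. Thus $m$ counts the places where a deviation could hide, much like the star number of Hanneke and Yang (2015). The quantity $\Gamma$ records how many deviations can hide at once.

### 2.3 A Non-adaptive Baseline

Both of our algorithms use *normalized units*. With $a=\varepsilon/6$, divide all observations and means by $a$, and use the network $(a^2/S^2)L_\lambda$. Then $\mathcal E(\mu)\le1$ and the noise level is $\sigma=R/a$. Thresholding any estimate with $\|\widehat\mu-\mu\|_\infty\le6$ at $0$ succeeds.

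Let $\mathrm{Net}(\theta)$ be the set obtained by starting from $B=\emptyset$ and adding a vertex $v\notin B$ with $C(v,B)\le\theta$ for as long as one exists. Put
$$
A=\mathrm{Net}(1),\qquad n=|A|,\qquad s_*=\lceil2\sigma^2\log(6n/\delta)\rceil .
$$
If $n=0$, both algorithms return $\widehat\mu=0$ without sampling. Otherwise, the baseline pulls each arm of $A$ exactly $s_*$ times and extends the empirical means harmonically, as in Zhu et al. (2003).

**Proposition 2.2.** *Let $\Phi_{\rm na}$ be $\Phi$ with $\Gamma$ replaced by $m\log m$. For every graph with $\lambda=0$,*
$$
\tfrac13\Phi_{\rm na}(16\varepsilon,\delta)\le T^*_{\rm na}(\varepsilon,\delta)\le3\Phi_{\rm na}(\varepsilon/12,\delta).
$$

A non-adaptive learner therefore pays for a full union bound over $m$ arms.

## 3 GrAAL

Our algorithm, the **Gr**aph **A**nchor-and-**A**udit **L**earner (GrAAL), measures some *anchor* arms accurately and interpolates between them. It then audits the interpolation with a small number of pulls at each other arm of $A$.

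Let $Q$ be the reduced network on $A$. For $Z\subseteq A$, write $\operatorname{cut}(Z)=\mathbf 1_Z^\top Q\mathbf 1_Z$, and let $G_Z=(Q_{ZZ})^{-1}$, padded with zeros.

To choose the initial anchors $B_0$, first compute $\mathrm{Net}(n^{-1/8})$ in the network $Q$. Then, while the largest eigenvalue of $G_{A\setminus B_0}$ exceeds $n^{3/4}$, add the vertex that most reduces its trace (the criterion of Ji and Han, 2012). Let $J_0=A\setminus B_0$.

To set the audit sizes, choose weights $\ell_v\ge0$ such that
$$
\ell(Z):=\sum_{v\in Z}\ell_v\ \ge\ \log\frac1{\operatorname{cut}(Z)}\qquad\text{for all nonempty }Z\subseteq J_0. \tag{1}
$$
We use the weights constructed in Lemma A.4. For $v\in J_0$, put
$$
s_v=\Big\lceil2\sigma^2\Big(2\ell_v+\log\frac{48(1+Q_{vv})}{\delta}\Big)\Big\rceil .
$$

> **Algorithm 1: GrAAL.** Let $\bar x_v$ denote the current empirical mean of arm $v$.
>
> 1. Pull each $v\in B_0$ exactly $s_*$ times and each $v\in J_0$ exactly $s_v$ times. Set $B=B_0$.
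> 2. Compute $h=P_B\bar x$ in the network $Q$.
> 3. If some $v\in A\setminus B$ has $|\bar x_v-h_v|>3$, pick one. If it has fewer than $s_*$ pulls, pull it once; otherwise add it to $B$. Return to step 2.
> 4. If there is no such $v$, extend $h$ to $\widehat\mu=P_Ah$ on $V$ and output $\{i:\widehat\mu_i\ge0\}$.

If the budget runs out first, the algorithm stops with an arbitrary output.

### 3.1 Budget Upper Bound

**Theorem 3.1.** *For every graph and every $\lambda\ge0$, with probability at least $1-\delta$, GrAAL stops within $27\,\Phi(\varepsilon/12,\delta)$ pulls and estimates every mean to within $\varepsilon$ in the original units. Hence*
$$
T^*(\varepsilon,\delta)\le27\,\Phi(\varepsilon/12,\delta).
$$
*The running time is polynomial in $N$ and the number of pulls.*

**Remark 3.2.** The audits are too short for a union bound, and a constant fraction of them may be inaccurate. The proof shows that the accurate audits control the remaining arms, even though the learner does not know which audits are accurate. Condition (1) makes it likely that the random walk leaves the inaccurately audited arms quickly (Lemma A.6). A packing argument for cuts shows that (1) costs at most $\Gamma(\varepsilon/12)+n$ in total (Lemma A.4).

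### 3.2 Optimality

#### 3.2.1 Lower Bound for Every Graph

**Theorem 3.3.** *For every graph and every $\lambda\ge0$,*
$$
T^*(\varepsilon,\delta)\ge\tfrac13\,\Phi(16\varepsilon,\delta).
$$

Taking $\delta=1/8$ in Theorems 3.1 and 3.3 identifies the minimax critical iteration as $m+(R^2/\varepsilon^2)(m+\Gamma)$, up to the stated constants.

**Remark 3.4.** The rescaling of $\varepsilon$ can matter on graphs where $m$ changes abruptly with the tolerance. In Sections 4.1–4.3 it costs only a constant factor, so the bounds there match at the same $\varepsilon$.

#### 3.2.2 Comparison with GrAPL

Let $H=\sum_i(|\mu_i|+\varepsilon)^{-2}$. Theorem 3.1 of LeJeune et al. (2020) bounds the error of GrAPL by
$$
\exp\Big\{-\frac{\gamma^2}{2R^2}\Big(\frac{\sqrt{T/\gamma H}}{3M+1}-\|\mu\|_{L_\lambda}\Big)^2+d_T\log\Big(1+\frac T{\gamma\lambda}\Big)\Big\} \tag{2}
$$
whenever the difference being squared is nonnegative. Here $\gamma$ and $\alpha$ are tuning parameters, $M=\max\{\sqrt{\alpha/\gamma\lambda},\sqrt{1+\alpha}\}$, and $d_T$ is the effective dimension.

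A correction is needed before comparing. Take one Gaussian arm with mean $\pm2\varepsilon$, and let $T=16$, $\alpha=1$ and $\lambda=1/\gamma$. Then (2) tends to $0$ as $\gamma\to\infty$, which no test on 16 samples achieves. The cause is a missing factor $\gamma$ on the right side of their Lemma E.1. Restoring it changes $\gamma^2$ to $\gamma$ in (2).

The corrected bound is below $1$ only if
$$
T>32R^2H\,d_T\log(1+T/\gamma\lambda).
$$
In their proof, $2d_T\log(1+T/\gamma\lambda)$ bounds a log-determinant. A log-determinant of the same form also dominates $\Gamma$. Indeed, for $\lambda>0$, (F2) and the convexity of $x\mapsto\log(1+1/x)$ give
$$
\sum_{v\in A}\log\big(1+r_v^\varepsilon(A)\big)\le\log\det\Big(I+\frac{S^2}{\varepsilon^2}(L_\lambda^{-1})_{AA}\Big).
$$
Theorem 3.3 thus shows that a truncated, leave-one-out form of their term is unavoidable. Theorem 3.1 shows that it need only be multiplied by $R^2/\varepsilon^2$. Their multiplier $R^2H$ is larger by a factor of order $N$ when all means are within $O(\varepsilon)$ of the threshold.

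## 4 EXAMPLES

Write $\omega=S^2/\varepsilon^2$, and let $\asymp$ hide universal constants. All edges in this section have weight $1$.

### 4.1 Disconnected Cliques

Take $D$ cliques of size $K$, and suppose that $256\lambda K\le\omega<K/288$. Two vertices of one clique have conductance at least $K/2$ between them. So an $\varepsilon/12$-free set has at most one vertex per clique. For such a set,
$$
r_v^\varepsilon=\omega\Big(\frac1{\lambda K}+\frac{1-1/K}{K+\lambda}\Big)\in\Big[\frac{\omega}{\lambda K},\frac{2\omega}{\lambda K}\Big].
$$
Hence
$$
T^*(\varepsilon,\delta)\asymp D+\frac{R^2D}{\varepsilon^2}\log\frac{\min\{D,\omega/\lambda K\}}{\delta}.
$$
For the edgeless graph with $\lambda=0$, every $r_v^\varepsilon$ is infinite, and we recover the $N\log N$ rate of Cheshire et al. (2020).

### 4.2 Paths

For the rest of this section, $\lambda=0$. On any connected graph, if $|A|\ge2$, then
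$$
\sum_{v\in A}r_v^\varepsilon(A)\le2N\omega. \tag{3}
$$
Indeed, $1/C(v,A\setminus v)$ is at most the distance from $v$ to $A\setminus v$. A tour around a spanning tree shows that these distances sum to at most $2N$.

Consider a path with $\omega\le1$, and put $D=1+N\omega$. By (3), both $m(\varepsilon/12)$ and $\Gamma(\varepsilon/12)$ are $O(D)$. Vertices spaced $\lceil512/\omega\rceil$ apart form a $16\varepsilon$-free set of size $\asymp D$. Therefore
$$
T^*\asymp D\Big(1+\frac{R^2}{\varepsilon^2}\log\frac1\delta\Big),\qquad
T^*_{\rm na}\asymp D\Big(1+\frac{R^2}{\varepsilon^2}\log\frac D\delta\Big).
$$

This has a consequence for regression on $[0,1]$ with $\int (f')^2\le S^2$ and Gaussian noise. Let $\varepsilon\le\min\{R,S\}$, and use a grid with $k=\lceil S^2/\varepsilon^2\rceil$ intervals. The grid values have path energy at most $S^2/k$, and linear interpolation adds error at most $\varepsilon$. Conversely, any such path signal has an admissible piecewise linear extension. An observation of that extension can be simulated from two pulls and extra Gaussian noise.

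The $R^2$ terms in our lower bounds use only Gaussian instances, so they transfer. At confidence $7/8$, the optimal sup-norm error with adaptive sampling is therefore $\asymp(S^2R^2/T)^{1/4}$ for large $T$. The classical factor $(\log T)^{1/4}$ for fixed designs disappears. Bull (2013) determined the corresponding rates on Besov balls up to logarithms.

### 4.3 Connected Sparse Graphs

On any connected graph with $\omega\ge1$, inequality (3) and the concavity of the logarithm give
$$
\Gamma(\varepsilon/12)\le N\log\min\{N,288\omega\}. \tag{4}
$$
Suppose the maximum degree is $d\ge1$ and $S\ge256\,d\,\varepsilon$. Then $r_v^{16\varepsilon}(V)\ge S/\varepsilon$ for all $v$. Hence
$$
T^*(\varepsilon,\delta)\asymp N+\frac{R^2N}{\varepsilon^2}\log\frac{\min\{N,S/\varepsilon\}}{\delta}.
$$
Here the graph does not reduce the number of free arms at all. It still replaces $\log N$ by $\log(S/\varepsilon)$ whenever the latter is smaller.

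### 4.4 The Value of Adaptivity

Paths show that adaptivity can save a factor $\log N$ in the budget. Measured in tolerance, its largest benefit is of order $\sqrt{\log N/\log\log N}$.

**Corollary 4.1.** *Let $\lambda=0$. If $u\ge1$ and $u\log u\ge\log N$, then on every graph*
$$
T^*_{\rm na}(192\sqrt u\,\varepsilon,\delta)\le9\,T^*(\varepsilon,\delta).
$$
*Conversely, suppose that $t\ge1$ and $T^*_{\rm na}(t\varepsilon,\delta)\le9\,T^*(\varepsilon,\delta)$ for all problems with $N$ arms. Then $t^2\log(2t)\ge c\log N$ for a universal $c>0$.*

## 5 CONCLUDING REMARKS

We have determined the minimax budget of thresholding graph bandits on every weighted graph, up to universal constants in the budget and the tolerance. It is governed by the size of the free sets and by their leave-one-out resistances. Our bounds are worst-case over the smoothness ball, and GrAAL needs to know $R$ and $S$. An equally sharp result that depends on the individual gaps remains open.

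## A USEFUL LEMMAS

Proofs of these lemmas appear in Appendix F. The first two use the original units.

**Lemma A.1.** *Let $A$ be $16\varepsilon$-free, and write $r_v=r_v^{16\varepsilon}(A)$. There are functions $\psi_v:V\to[0,1]$, $v\in A$, with disjoint supports and $\psi_v(v)=1$, such that for all $b\in\mathbb R^A$,*
$$
\Big\|\sum_v b_v\psi_v\Big\|_{L_\lambda}^2\le\frac{S^2}{32\varepsilon^2}\sum_v\frac{b_v^2}{r_v}.
$$

Let $N_v$ count the pulls in the support of $\psi_v$, so that $\sum_vN_v\le T$. Let $\mathbb P_\mu$ be the law of the transcript, including the algorithm's random seed. For Gaussian arms of variance $R^2$, the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$
\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu+t\psi_v})\le\frac{t^2}{2R^2}\,\mathbb E_\mu N_v. \tag{5}
$$

**Lemma A.2.** *If a $\delta$-correct algorithm has budget $T$, then $k=m(16\varepsilon)$ satisfies*
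$$
k\le\frac{8T}3,\qquad k\log\frac1\delta\le\frac{12\varepsilon^2T}{R^2},\qquad k\le\frac{6\varepsilon^2T}{R^2}.
$$

The remaining lemmas use normalized units and the notation of Sections 2.3 and 3. In them, $m=m(\varepsilon/12)$ and $\Gamma=\Gamma(\varepsilon/12)$. By (F1) and (F2), the restriction of $\mu$ to $A$ has energy at most $1$ in $Q$.

**Lemma A.3.** *We have $n\le2m$, $\ \sum_{v\in A}Q_{vv}\le2n$, and $\|\mu-P_A\mu\|_\infty\le1$.*

This justifies the output $\widehat\mu=0$ when $n=0$. From here on, $n\ge1$.

**Lemma A.4.** *The set $B_0$ is well defined, $C(v,B_0)>n^{-1/8}$ for all $v\in J_0$, and $|B_0|\log n\le16\Gamma+18n$. Weights satisfying (1) and $\ell(J_0)\le\Gamma+n$ can be found in polynomial time.*

Give each arm an infinite sequence of samples in advance. Let $U_v$ be the largest $s$ for which the mean of the first $s$ samples of arm $v$ differs from $\mu_v$ by more than $1$. Set $U_v=0$ if there is no such $s$. These variables are independent.

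**Lemma A.5.** *For $s>0$, $\mathbb P(U_v\ge s)\le2e^{-s/(2\sigma^2)}$. With probability at least $1-\delta/3$,*
$$
\sum_{v\in A}U_v\le4\sigma^2\big(n\log3+\log(3/\delta)\big).
$$

**Lemma A.6.** *Let $0<\eta\le1/49$. Let $I\subseteq J_0$ contain each $v$ independently, with probability at most $\eta e^{-2\ell_v}/(1+Q_{vv})$. Define $\beta_v=|(Q\mu)_v|$. Then $\mathbb E\|G_I\beta\|_2^2\le8\eta$.*

## B PROOF OF PROPOSITION 2.2

**Upper bound.** By Lemma A.5, with probability at least $1-\delta/3$, every empirical mean of the baseline is within $1$ of its true value. By Lemma A.3 and (F1), the harmonic extension then has error at most $2$. Since $n\le2m(\varepsilon/12)$ and $\sigma^2=\frac14R^2/(\varepsilon/12)^2$, the number of pulls satisfies $ns_*\le3\Phi_{\rm na}(\varepsilon/12,\delta)$.

**Lower bound.** Take a $16\varepsilon$-free set $A$ of size $k=m(16\varepsilon)$, and suppose first that $k\ge3$. Draw $v$ uniformly from $A$, and use Gaussian arms with means $-2\varepsilon\mathbf 1+4\varepsilon\psi_v$. This instance is admissible by Lemma A.1, because constants have zero energy when $\lambda=0$. A successful output identifies $v$.

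Condition on the seed, which fixes all pulls. At least $k/2$ vertices of $A$ have $N_v\le2T/k$. Given that $v$ is one of them, (5) bounds the mutual information between $v$ and the observations by $16\varepsilon^2T/(kR^2)$. Fano's inequality, averaged over the seed, gives
$$
\frac18\ge\frac12\Big(1-\frac{16\varepsilon^2T/(kR^2)+\log2}{\log(k/2)}\Big).
$$
Thus $k\log k\le22\varepsilon^2T/R^2+2k$, which also holds trivially for $k\le2$. Lemma A.2 now gives
$$
\Phi_{\rm na}(16\varepsilon,\delta)\le\tfrac83T+\tfrac{22+12+12}{256}T\le3T.\qquad\square
$$

## C PROOF OF THEOREM 3.1

### C.1 A Good Event

Let $I=\{v\in J_0:U_v\ge s_v\}$. By Lemma A.5 and the choice of $s_v$, Lemma A.6 applies with $\eta=\delta/24$. Each of the following therefore fails with probability at most $\delta/3$:

1. $U_v<s_*$ for every $v\in A$.
2. The bound on $\sum_vU_v$ in Lemma A.5 holds.
3. $\|G_I\beta\|_\infty\le1$.

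For the third, we used Markov's inequality. Assume all three hold. Every anchor has at least $s_*$ pulls, so (F1) gives, throughout the run,
$$
\|h-P_B\mu\|_\infty\le1. \tag{6}
$$

### C.2 Bounding the Error

The loop terminates, since it pulls each arm at most $s_*$ times and anchors it at most once. At termination, put $e=\mu-h$ on $A$ and $J=I\setminus B$.

On $B$ we have $|e_v|\le1$. Off $B\cup I$ we have $|\bar x_v-\mu_v|\le1$ and $|\bar x_v-h_v|\le3$. Hence $|e|\le4$ on $A\setminus J$.

The function $e-P_{A\setminus J}e$ is supported on $J$. Its image under $Q$ agrees with $Q\mu$ on $J$, because $Qh$ vanishes there. So
$$
e=P_{A\setminus J}e+G_JQ\mu .
$$
The entry $G_Z(x,y)$ is the expected time that the walk from $x$ spends at $y$ before leaving $Z$. Thus $0\le G_J\le G_I$ entrywise, and $\|e\|_\infty\le4+\|G_I\beta\|_\infty\le5$. By Lemma A.3,
$$
\|\mu-\widehat\mu\|_\infty\le\|\mu-P_A\mu\|_\infty+\|P_Ae\|_\infty\le6 .
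$$

### C.3 Bounding the Extra Pulls

Let $B_0\subset B_1\subset\dots\subset B_j$ be the successive anchor sets, and put $f^i=\mu-P_{B_i}\mu$ on $A$. Suppose step 3 selects $v$ when $B=B_i$ and $v$ has more than $U_v$ pulls. Then (6) gives $|f^i_v|>1$. In particular, this holds whenever $v$ becomes an anchor.

We bound $j$ by the projection argument of online learning on graphs (Herbster et al., 2005). Let $v$ be the anchor added to $B_i$. The function $f^i-f^{i+1}=P_{B_{i+1}}f^i$ vanishes on $B_0$ and exceeds $1$ in absolute value at $v$. By (F1) and Lemma A.4,
$$
\mathcal E(f^i)-\mathcal E(f^{i+1})=\mathcal E(f^i-f^{i+1})>n^{-1/8}.
$$
Since $\mathcal E(f^0)\le1$, we get $j\le n^{1/8}$.

Each $f^i$ vanishes on $B_0$ and has energy at most $1$. The eigenvalue condition on $G_{J_0}$ gives $\|f^i\|_2^2\le n^{3/4}$. So at most $(j+1)n^{3/4}\le2n^{7/8}$ arms have $|f_v^i|>1$ for some $i$. Each of these receives at most $s_*$ pulls in step 3. Any other arm is selected only while it has at most $U_v$ pulls, so it receives at most $U_v$ pulls in step 3.

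### C.4 Adding Up

The total number of pulls is at most $\sum_vs_v+\sum_vU_v+s_*(|B_0|+2n^{7/8})$. Write $\Lambda=\log(1/\delta)>2$. Lemmas A.3–A.5 and the inequality $n^{7/8}\log n\le3n$ give
$$
\begin{aligned}
\textstyle\sum_vs_v&\le n+\sigma^2(4\Gamma+16n+2n\Lambda),\\
\textstyle\sum_vU_v&\le\sigma^2(9n+4n\Lambda),\\
s_*(|B_0|+2n^{7/8})&\le3n+\sigma^2(32\Gamma+59n+6n\Lambda).
\end{aligned}
$$
Since $n\le2m$, the sum is at most
$$
8m+108\sigma^2(\Gamma+m\Lambda)\le27\,\Phi(\varepsilon/12,\delta).
$$
The weights are computed in polynomial time by Lemma A.4. The remaining work consists of polynomially many standard linear-algebra operations. $\square$

## D PROOF OF THEOREM 3.3

Fix a $\delta$-correct algorithm with budget $T$. If $m(16\varepsilon)=0$, there is nothing to prove. Otherwise, let $A$ be a nonempty $16\varepsilon$-free set attaining $\Gamma(16\varepsilon)$. Put $k=|A|$, and take $r_v$ and $\psi_v$ from Lemma A.1.

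### D.1 A Prior

Let $p_v=\min\{1,r_v/k\}$, so that $\Gamma(16\varepsilon)=\sum_v\log(kp_v)$. Independently for each $v$, let $b_v$ equal each of $\pm2\varepsilon$ with probability $p_v/2$, and $0$ otherwise. Use Gaussian arms with means $\mu=\sum_vb_v\psi_v$. By Lemma A.1,
$$
\mathbb E\|\mu\|^2_{L_\lambda}\le\frac{S^2}8\sum_v\frac{p_v}{r_v}\le\frac{S^2}8 .
$$
The instance is therefore admissible with probability at least $7/8$, and the algorithm succeeds with probability at least $3/4$.

### D.2 Success Forces a Concentrated Posterior

Each observation depends on at most one $b_v$, so the $b_v$ remain independent given the transcript. Let $\pi_v^\pm$ be the posterior probability that $b_v=\pm2\varepsilon$, and put $e_v=\min\{\pi_v^+,\pi_v^-\}$. Either label for $v$ is wrong with posterior probability at least $e_v$. Hence
$$
\frac34\le\mathbb E\prod_v(1-e_v)\le\mathbb E\exp\Big(-\sum_ve_v\Big).
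$$
Since $\frac12+\frac1{2e}<\frac34$, we have $\sum_ve_v\le1$ with probability at least $1/2$. On that event, the AM–GM inequality gives $\sum_v\log(1/e_v)\ge k\log k$, and so
$$
\sum_v\log\frac{p_v}{2e_v}\ge\Gamma(16\varepsilon)-k\log2. \tag{7}
$$

### D.3 Concentration Costs Samples

Let $\mathbb P$ be the law of the transcript under the prior, and let $\mathbb P_v^\pm$ be its law given $b_v=\pm2\varepsilon$. By Bayes' rule,
$$
Y_v^\pm:=\log\frac{p_v}{2\pi_v^\pm}=\log\frac{d\mathbb P}{d\mathbb P_v^\pm}.
$$
We can generate $\mathbb P_v^\pm$ by drawing $b$ from the prior and overwriting $b_v$. This changes $b_v$ by at most $4\varepsilon$. Joint convexity of relative entropy and (5) give
$$
\mathbb EY_v^\pm=\mathrm{KL}(\mathbb P\,\|\,\mathbb P_v^\pm)\le\frac{8\varepsilon^2}{R^2}\mathbb EN_v .
$$
Also $\mathbb Ee^{-Y_v^\pm}=1$ and $y_+\le y+e^{-y-1}$, so $\mathbb E(Y_v^\pm)_+\le\mathbb EY_v^\pm+1/e$.

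The left side of (7) is at most the nonnegative variable $\sum_v[(Y_v^+)_++(Y_v^-)_+]$. Taking the expectation of this variable gives
$$
\frac12\big(\Gamma(16\varepsilon)-k\log2\big)\le\frac{16\varepsilon^2T}{R^2}+\frac{2k}e .
$$
Thus $\Gamma(16\varepsilon)\le32\varepsilon^2T/R^2+3k$. Since $k\le m(16\varepsilon)$, Lemma A.2 yields
$$
\Phi(16\varepsilon,\delta)\le\tfrac83T+\tfrac{32+18+12}{256}T\le3T.\qquad\square
$$

## E PROOF OF COROLLARY 4.1

Let $k=m(16\sqrt u\,\varepsilon)$. If $k=0$, the first claim follows from Proposition 2.2. Otherwise, a set attaining $k$ has $r_v^{16\varepsilon}\ge u$ at every vertex, so
$$
\Gamma(16\varepsilon)\ge k\log\min\{k,u\}\ge\frac{k\log k}{u}.
$$
Hence $\Phi_{\rm na}(16\sqrt u\,\varepsilon,\delta)\le\Phi(16\varepsilon,\delta)$. Proposition 2.2 and Theorem 3.3 give the first claim.

For the converse, take a path with $R=\varepsilon$, $\delta=1/8$ and $\omega=512t^2$. The whole vertex set is $16t\varepsilon$-free, so $T^*_{\rm na}(t\varepsilon,\delta)\ge N\log N/(768t^2)$. By (4) and Theorem 3.1, $T^*(\varepsilon,\delta)=O(N\log(2t))$. Comparing the two proves the claim. $\square$

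## F PROOF OF LEMMAS

### F.1 Proof of Lemma A.1

Let $\varphi_v=P_A\mathbf 1_{\{v\}}$. By (F1), $\varphi_v\ge0$, $\sum_v\varphi_v\le1$, and $\mathcal E(\varphi_v)=C(v,A\setminus v)$. The functions $\psi_v=(2\varphi_v-1)_+$ therefore take values in $[0,1]$ and have disjoint supports.

The map $x\mapsto(2x-1)_+$ is $2$-Lipschitz and fixes $0$, so
$$
\mathcal E(\psi_v)\le4C(v,A\setminus v)=\frac{S^2}{64\varepsilon^2r_v}.
$$
Each edge meets at most two supports. Hence $\mathcal E(\sum_vb_v\psi_v)\le2\sum_vb_v^2\,\mathcal E(\psi_v)$. $\square$

### F.2 Proof of Lemma A.2

Assume $k\ge1$, and apply Lemma A.1 to a free set of size $k$. Run the algorithm on $\mu=0$, with either noiseless or Gaussian arms. In each case some $v$ has $\mathbb E_0N_v\le T/k$, and some label for $v$ has probability at least $1/2$. That label is wrong for one of the admissible instances $\pm2\varepsilon\psi_v$, where it must have probability at most $\delta$.

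With noiseless arms, the two runs agree until the support of $\psi_v$ is sampled. So $\delta\ge1/2-T/k$, which gives the first bound.

With Gaussian arms, (5) and data processing give
$$
\frac{2\varepsilon^2T}{kR^2}\ge\mathrm{kl}(\tfrac12,\delta)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta,
$$
where $\mathrm{kl}$ is the binary relative entropy. This is the second bound. The third follows from $\log(1/\delta)>2$. $\square$

### F.3 Proof of Lemma A.3

Let $B=\mathrm{Net}(\theta)=\{v_1,v_2,\dots\}$ in order of insertion, and let $c,g$ be the coefficients of the reduced network on $B$. A function equal to $1$ at $v_t$ and to $0$ at the earlier vertices has energy at least $g_{v_t}+\sum_{s<t}c_{v_sv_t}$. By the insertion rule and (F2), this quantity is at most $\theta$. Summing over $t$ gives
$$
\sum_{v\in B}C(v,B\setminus v)=\sum_vg_v+2\sum_{u<v}c_{uv}\le2\theta|B| .
$$
By Markov's inequality and the monotonicity of $C$, there is a set $B'\subseteq B$ with
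$$
|B'|\ge|B|/2,\qquad C(v,B'\setminus v)\le4\theta\quad\text{for all }v\in B'. \tag{8}
$$
In normalized units, $r_v^{\varepsilon/12}(B')=4/C(v,B'\setminus v)$. Taking $\theta=1$ proves the first two claims.

For $v\notin A$, we have $C(v,A)>1$. Also $(\mu-P_A\mu)_v^2\,C(v,A)\le\mathcal E(\mu-P_A\mu)\le1$, which proves the third. $\square$

### F.4 Proof of Lemma A.4

**A packing bound.** Suppose that $X\subseteq A$ and that numbers $\theta_v\in[1/n,1]$ satisfy $C(v,X\setminus v)\le4\theta_v$ for all $v\in X$. Then
$$
\sum_{v\in X}\log(1/\theta_v)\le\Gamma+n. \tag{9}
$$
Indeed, $X$ is $\varepsilon/12$-free. With $k=|X|\ge1$, we have $1/\theta_v\le(n/k)\min\{k,r_v^{\varepsilon/12}(X)\}$ and $k\log(n/k)\le n$.

**The anchors.** Let $B=\mathrm{Net}(n^{-1/8})$ in $Q$. By (8) and (9), $|B|\log n\le16(\Gamma+n)$. Every $v\notin B$ has $C(v,B)>n^{-1/8}$. So for each nonempty $Z\subseteq A\setminus B$, the matrix $Q_{ZZ}$ is positive definite, and
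$$
G_Z(v,v)=1/C(v,A\setminus Z)<n^{1/8}\qquad(v\in Z).
$$
In particular, $\operatorname{tr}G_Z\le n^{9/8}$.

Removing $v$ from $Z$ lowers this trace by $(G_Z^2)(v,v)/G_Z(v,v)$. The largest of these ratios is at least $\operatorname{tr}(G_Z^2)/\operatorname{tr}G_Z$. This exceeds $n^{3/8}$ whenever $G_Z$ has an eigenvalue above $n^{3/4}$. So at most $n^{3/4}$ further anchors are added. The bound on $|B_0|$ follows from $n^{3/4}\log n\le2n$.

**The weights.** We use the extreme sets of Watanabe and Nakamura (1987), as is done in source location problems (Nagamochi and Ibaraki, 2008). A nonempty $Z\subseteq J_0$ is *extreme* if each of its nonempty proper subsets has strictly larger cut. Every nonempty subset of $J_0$ contains an extreme set of no larger cut, so it suffices to enforce (1) on extreme sets.

An edge-by-edge check gives
$$
\operatorname{cut}(X\setminus Y)+\operatorname{cut}(Y\setminus X)\le\operatorname{cut}(X)+\operatorname{cut}(Y).
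$$
Hence any two extreme sets are nested or disjoint. The extreme sets of a weighted graph can be listed in polynomial time (Nagamochi and Ibaraki, 2008). This applies here after merging $B_0$ into one extra vertex and treating each $g_v$ as an edge to that vertex.

Start from $\ell=0$ and process the extreme sets by increasing size. Whenever (1) fails for $Z$, add the deficit to one vertex of $Z$. We maintain a family of disjoint sets that carries all the weight, each with $\ell(Z)=\log(1/\operatorname{cut}(Z))>0$. When $Z$ is raised, every member of the family lies inside $Z$ or is disjoint from it. We replace those inside by $Z$.

At the end, form $X$ by choosing one vertex $v$ from each member $Z$ of the family. Testing with $\mathbf 1_Z$ shows that $C(v,X\setminus v)\le\operatorname{cut}(Z)<1$ and $\operatorname{cut}(Z)\ge C(v,B_0)>1/n$. Applying (9) with $\theta_v=\operatorname{cut}(Z)$ gives $\ell(J_0)\le\Gamma+n$. $\square$

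### F.5 Proof of Lemma A.5

Let $W_t$ be the sum of the first $t$ centered samples of arm $v$. The two processes $\exp(\pm W_t/\sigma^2-t/(2\sigma^2))$ are nonnegative supermartingales. If $U_v\ge s$, one of them exceeds $e^{s/(2\sigma^2)}$. Ville's inequality gives the tail bound.

Integrating the tail yields $\mathbb Ee^{U_v/(4\sigma^2)}\le3$. Independence and Markov's inequality give the second claim. $\square$

### F.6 Proof of Lemma A.6

**Reduction to exit times.** By Cauchy–Schwarz,
$$
\beta_v^2\le Q_{vv}\Big(g_v\mu_v^2+\sum_uc_{uv}(\mu_v-\mu_u)^2\Big).
$$
Hence $\sum_v\beta_v^2/(1+Q_{vv})\le2$. The matrix $\Sigma=\mathbb E[G_I^2]$ is symmetric with nonnegative entries, so
$$
\mathbb E\|G_I\beta\|_2^2=\beta^\top\Sigma\beta\le\sum_v\beta_v^2(\Sigma\mathbf 1)_v\le2\max_v\,(1+Q_{vv})(\Sigma\mathbf 1)_v. \tag{10}
$$
For $Z\subseteq J_0$, let $\zeta_Z$ be the first time the walk is outside $Z$ or killed. For $x\in Z$ we have $\mathbb P_x(\zeta_Z>t)=(e^{-tQ_{ZZ}}\mathbf 1)_x$, and so $\mathbb E_x\zeta_Z^2=2(G_Z^2\mathbf 1)_x$. For a walk independent of $I$, this gives $(\Sigma\mathbf 1)_v=\frac12\mathbb E_v\zeta_I^2$.

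**Leaving a fixed set.** Let $Z\subseteq J_0$ have size $k$, and let $y\in Z$. The minimizer $f$ defining $C(y,A\setminus Z)$ takes values in $[0,1]$. Write it as $f=\sum_{j=1}^kt_j\mathbf 1_{X_j}$, with nested nonempty sets $X_j\subseteq Z$, $t_j\ge0$ and $\sum_jt_j=1$.

For nested sets, $\mathbf 1_{X_i}^\top Q\mathbf 1_{X_j}\ge0$. So by (1),
$$
C(y,A\setminus Z)\ge\sum_jt_j^2\operatorname{cut}(X_j)\ge e^{-\ell(Z)}/k .
$$
The diagonal entries of $G_Z$ are thus at most $ke^{\ell(Z)}$. Since $G_Z$ is positive semidefinite, so are all its entries. Its row sums are at most $k^2e^{\ell(Z)}$, and
$$
\mathbb E_x\zeta_Z^2\le2k^4e^{2\ell(Z)}\qquad\text{for all }x\in Z. \tag{11}
$$

**Leaving the random set.** Start the walk at $v\in J_0$. Let $Z_k$ be the set of the first $k$ distinct vertices it visits. Let $\xi_k$ be the time from its first visit to the $k$-th of them until it leaves $Z_k$ or is killed. Set $\xi_k=0$ if it visits fewer than $k$ vertices. Then
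$$
\zeta_I=\sum_{k\ge1}\xi_k\,\mathbf 1\{Z_k\subseteq I\}.
$$
A fixed set $Z\subseteq J_0$ of size $k$ that contains $v$ lies in $I$ with probability at most $\eta^ke^{-2\ell(Z)}/(1+Q_{vv})$. By the strong Markov property and (11), the factors involving $\ell$ cancel:
$$
\mathbb E_v\big[\xi_k^2\,\mathbf 1\{Z_k\subseteq I\}\big]\le\frac{2k^4\eta^k}{1+Q_{vv}} .
$$
For $0\le x\le1/7$ we have $\sum_{k\ge1}k^2x^k=x(1+x)/(1-x)^3\le2x$. Minkowski's inequality with $x=\sqrt\eta$ gives $\mathbb E_v\zeta_I^2\le8\eta/(1+Q_{vv})$. Substituting into (10) completes the proof. $\square$
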